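\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\cubes}{\mathcal{Q}}
\DeclareMathOperator{\osc}{osc}

\title{Estimating the generalization error of deep learning\\
with low-discrepancy sequences by Riemann sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the estimate of Mishra and Rusch on the
generalization error of neural networks trained on low-discrepancy sequences.
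The proof counts the training points in the cubes of a uniform grid. It uses
neither the Koksma--Hlawka inequality, nor mollification, nor any derivative of
the network. The estimate therefore holds for every continuous activation
function, including ReLU.
\end{abstract}

\section{Introduction}

Many tasks in scientific computing require the values of a map
$\map:[0,1]^d\to\R$ at a large number of inputs, and each value may cost the
solution of a partial differential equation. It is then attractive to compute
$\map$ at only $N$ points and to fit a neural network $\map^*$ to these values.
The error $\er_T$ at the training points can be computed. The quantity of
interest, however, is the \emph{generalization error} $\er_G$, the mean error
over the whole domain.

Cervellera and Muselli \cite{CM} studied learning from \emph{low-discrepancy}
points in terms of discrepancy and variation, and Lye, Mishra and Ray \cite{LMR}
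used such points to train surrogates in fluid dynamics. The main theoretical
result of Mishra and Rusch \cite[Lemma 3.5]{MR} concerns this training method.
Assume that $\hat V_{HK}(\map)$, the Hardy--Krause variation expressed through
mixed derivatives, is finite, and that the activation function is of class
$C^d$. Then, for every $\delta>0$,
\begin{equation}\label{eq:MR}
  \er_G\le \er_T+C\,\frac{(\log N)^d}{N}+2\delta ,
\end{equation}
where $C$ depends on $\delta$, the map and the network, but not on $N$.

The proof in \cite{MR} rests on the Koksma--Hlawka inequality. As
$|\map-\map^*|$ may have infinite variation, the absolute value is first
replaced by a smooth function $\rho_\delta$. A composition theorem of Basu and
Owen \cite{BO}, based on a multivariate Fa\`a di Bruno formula, is then applied
twice: to the network, and to $\rho_\delta(\map-\map^*)$. Later work on
quasi-Monte Carlo training \cite{LMRS,KKNS,DFZ} has other aims, and it also
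relies on holomorphy or on higher derivatives of the network. We know of no
other published proof of \eqref{eq:MR}.

We show that none of these tools is needed for \eqref{eq:MR}. The tolerance
$\delta$ is better spent on replacing the error by a \emph{step function} than
by a smooth one, because the quadrature error of a step function is controlled
by the very definition of discrepancy. In this paper we
\begin{itemize}
\item prove \eqref{eq:MR} from calculus alone, in two-sided form and for all
continuous activation functions (Theorem \ref{thm:main});
\item show, as a supplement, that the same argument covers discontinuous maps of
bounded Hardy--Krause variation and gives an explicit constant (Corollary
\ref{cor:HK}).
\end{itemize}

The technique is classical. Comparison with step functions goes back to Weyl
\cite{Weyl}. Hlawka \cite{Hl} estimated quadrature errors by discrepancy and
mean oscillation, and Proinov \cite{Pr} by discrepancy and the modulus of
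continuity; see also \cite[Chapter 2]{Ni} and the recent transport proof for
Lipschitz functions in \cite{PP}. Lemma \ref{lem:count} below is a crude
inequality of this type, and we claim no novelty for its idea. Our contribution
is the observation that this crude inequality, whose proof takes a few lines,
already gives all of \eqref{eq:MR}.

Section \ref{sec:2} describes the algorithm and fixes notation. The proof of
\eqref{eq:MR} is in sections \ref{sec:31} and \ref{sec:32}, and the supplement
is in section \ref{sec:33}.

\section{The learning algorithm}\label{sec:2}

\subsection{Training set and discrepancy}

Let $Y=[0,1]^d$, with points $y=(y^1,\dots,y^d)$, and let
$\train=\{y_n\}_{1\le n\le N}$, $N\ge2$, be the training points in $Y$. For a
box $J\subset Y$ of volume $|J|$, put
\[
  R_N(J)=\frac1N\#\{n:y_n\in J\}-|J|,\qquad
  D_N^*=\sup_{z\in Y}\Big|R_N\Big(\prod_{i=1}^d[0,z^i]\Big)\Big| .
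\]

\begin{definition}
The training points form a \emph{low-discrepancy sequence} if
$D_N^*\le C_0(\log N)^d/N$, with $C_0$ independent of $N$.
\end{definition}

Suppose that $r$ sides of $J$ have the form $(s,t]$ and that the others have the
form $[0,t]$. Writing $\chi_{(s,t]}=\chi_{[0,t]}-\chi_{[0,s]}$ and multiplying
out, we obtain the standard bound
\begin{equation}\label{eq:box}
  |R_N(J)|\le 2^rD_N^*\le 2^dD_N^* .
\end{equation}

\subsection{Neural network and errors}

Fix an architecture and an activation function $\sigma:\R\to\R$, which acts
componentwise. The network is
\[
  \map_\theta=C_K\circ\sigma\circ C_{K-1}\circ\dots\circ\sigma\circ C_1 ,
\]
where the $C_k$ are affine maps whose weights and biases form the vector
$\theta\in\R^M$. If $\sigma$ is continuous, then so is
$(\theta,y)\mapsto\map_\theta(y)$.

The algorithm of \cite{MR} approximately minimizes a loss on $\train$, possibly
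regularized, and returns $\map^*=\map_{\theta^*}$. The way in which $\theta^*$
is found plays no role below. As in \cite[section 3.2]{MR}, the errors are
\[
  \er_G=\int_Y|\map(y)-\map^*(y)|\,dy,\qquad
  \er_T=\frac1N\sum_{n=1}^N|\map(y_n)-\map^*(y_n)| .
\]

\section{Analysis of the algorithm}\label{sec:3}

\subsection{On variation and oscillation}\label{sec:31}

The hypothesis of \cite{MR} is stated in terms of the recursively defined
quantity
\[
  \hat V_{HK}(f)=\int_Y|\partial_1\cdots\partial_df|\,dy
  +\sum_{i=1}^d\hat V_{HK}\big(f|_{y^i=1}\big),
\]
with $\hat V_{HK}=0$ in dimension zero. Its finiteness means that the
derivatives occurring in the recursion exist and are integrable. They need not
be continuous. We use only the following consequence.

\begin{lemma}\label{lem:cont}
If $\hat V_{HK}(f)<\infty$, then $f$ is continuous on $Y$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Integrate
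$\partial_1\cdots\partial_df$ over $\prod_i[y^i,1]$, one variable at a time, by
Fubini's theorem and the fundamental theorem of calculus.\footnote{In the form
\cite[Theorem 7.21]{Ru}: if $g$ is differentiable at every point of $[a,b]$ and
$g'$ is integrable, then $\int_a^bg'=g(b)-g(a)$.} The result is $(-1)^df(y)$
plus a signed sum of the values of $f$ at the other corners of this box. Each of
those corners lies on a face $y^i=1$, so these values are continuous in $y$ by
induction. The integral is continuous in $y$ by dominated convergence. Hence $f$
is continuous.
\end{proof}

For $m\in\N$, divide $[0,1]$ into $I_1=[0,\frac1m]$ and
$I_k=(\frac{k-1}m,\frac km]$, $2\le k\le m$. The products of these intervals
form a partition $\cubes_m$ of $Y$ into $m^d$ cubes.

\begin{definition}
The \emph{mean oscillation} of $f:Y\to\R$ on $\cubes_m$ is
\[
  \omega_m(f)=m^{-d}\sum_{Q\in\cubes_m}\osc_Q f,\qquad
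  \osc_Q f=\sup_{x,y\in\bar Q}|f(x)-f(y)| .
\]
\end{definition}

This is the difference between the upper and the lower Riemann sum of $f$. In
particular, $\omega_1(f)=\sup f-\inf f$.

\subsection{Estimate of the generalization error}\label{sec:32}

By \eqref{eq:box}, every cube holds nearly its share of the training points.
This gives the following lemma.

\begin{lemma}\label{lem:count}
For every bounded measurable $f:Y\to\R$ and every $m\in\N$,
\begin{equation}\label{eq:count}
  \Big|\int_Yf\,dy-\frac1N\sum_{n=1}^Nf(y_n)\Big|
  \le\omega_m(f)+(2m)^d\,\omega_1(f)\,D_N^* .
\end{equation}
\end{lemma}

\begin{proof}
After subtracting a constant, we may assume that $\inf f=0$. For $Q\in\cubes_m$
let $a_Q=\inf_{\bar Q}f$, so that $0\le a_Q\le\omega_1(f)$. The proportion of
training points in $Q$ is $m^{-d}+R_N(Q)$. Therefore
\begin{equation}\label{eq:lower}
  \frac1N\sum_{n}f(y_n)\ \ge\ \sum_Qa_Q\big(m^{-d}+R_N(Q)\big)
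  \ \ge\ \int_Yf\,dy-\omega_m(f)+\sum_Qa_QR_N(Q).
\end{equation}
The last sum has $m^d$ terms, each of modulus at most $\omega_1(f)2^dD_N^*$ by
\eqref{eq:box}. This proves one half of \eqref{eq:count}. The other half follows
on replacing $f$ by $-f$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that $\hat V_{HK}(\map)<\infty$ and that $\sigma$ is continuous. Let
$\Theta_0\subset\R^M$ be a bounded set, for instance a single parameter vector.
For every $\delta>0$ there is a constant $C$ such that, for all $N$, all
training sets and all $\theta^*\in\Theta_0$,
\begin{equation}\label{eq:main}
  |\er_G-\er_T|\le C\,D_N^*+2\delta .
\end{equation}
In particular, for a low-discrepancy sequence, \eqref{eq:MR} holds with the
constant $CC_0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cont}, $f_\theta(y)=|\map(y)-\map_\theta(y)|$ is continuous on
the compact set $\overline{\Theta_0}\times Y$. Hence it is bounded there by some
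$B$, and uniform continuity gives an $m$ with $\omega_m(f_\theta)\le2\delta$ for
all $\theta\in\Theta_0$. Lemma \ref{lem:count}, applied to $f_{\theta^*}$,
yields \eqref{eq:main} with $C=(2m)^dB$.
\end{proof}

This completes the proof of \eqref{eq:MR}. We add three remarks on the
statement.

\begin{remark}[Dependence on the network]\label{rem:dep}
The constant in \cite{MR} is a multiple of the variation of
$\rho_\delta(\map-\map^*)$, so it depends on the network; see
\cite[Remark 3.8]{MR}. The set $\Theta_0$ makes this dependence explicit and
allows the trained network to change with $N$.

No proof can remove the dependence altogether. Take $\map=0$ and
$\sigma(z)=\max(z,0)^{d+1}$, which is of class $C^d$. Suppose that
$a=\max_ny_n^1<1$, as is the case for Sobol or Halton points. The network
$\map^*(y)=\beta\,\sigma(y^1-a)$ has $\er_T=0$, so it minimizes the
unregularized loss. With $\beta=(d+2)(1-a)^{-d-2}$ it has $\er_G=1$. For these
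networks and $\delta<\frac12$, no single $C$ satisfies \eqref{eq:MR} for all
$N$.
\end{remark}

\begin{remark}[Activations, losses and densities]
ReLU networks are covered by Theorem \ref{thm:main}, although their
Hardy--Krause variation can be infinite \cite[Remark 3.9]{MR}. The proof also
applies without change to $f_\theta=|\map-\map_\theta|^p\bar\mu$, for any
$p\ge1$ and any continuous density $\bar\mu$, and to vector-valued maps.
\end{remark}

\begin{remark}[The role of $\delta$]
Since $C$ may depend on $\delta$, the estimate \eqref{eq:MR} does not prescribe
a rate of decay for $\er_G-\er_T$. Indeed, \eqref{eq:main} with $\delta/2$ in
place of $\delta$ gives $|\er_G-\er_T|\le2\delta$ for all large $N$, and the
remaining $N$ can be absorbed into $C$. Thus \eqref{eq:MR} stays true when
$(\log N)^d/N$ is replaced by any positive sequence. This explains why no
smoothness of the network is needed.
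\end{remark}

\subsection{Discontinuous maps and an explicit constant}\label{sec:33}

This section is not needed for Theorem \ref{thm:main}. It replaces
$\hat V_{HK}$ by the Hardy--Krause variation itself, which is at most
$\hat V_{HK}$ \cite{Ow} and involves no derivatives.

Let $u\subset\{1,\dots,d\}$ be nonempty and let $J=\prod_{j\in u}[a^j,b^j]$.
Define $\Delta_u(f;J)$ by setting $y^j=1$ for $j\notin u$, and applying the
difference $g\mapsto g|_{y^j=b^j}-g|_{y^j=a^j}$ for each $j\in u$. Then
\[
  V_{HK}(f)=\sum_{u\ne\emptyset}\ \sup_{\mathcal G}\
  \sum_{J\in\mathcal G}|\Delta_u(f;J)|,
\]
where $\mathcal G$ runs over the grid partitions of $[0,1]^u$. The supremum also
bounds the sum over any finite family of boxes with disjoint interiors, because
such boxes are unions of cells of one grid and $\Delta_u$ is additive.

The next lemma is a form of the classical comparison between the variations of
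Hardy--Krause and Hahn; see \cite{CA} for $d=2$, and \cite[section 4]{APST} for
a related approximation by step functions.

\begin{lemma}\label{lem:HK}
For all $m\in\N$ we have $\omega_m(f)\le d\,V_{HK}(f)/m$. In particular, $f$ is
bounded and Riemann integrable if $V_{HK}(f)<\infty$.
\end{lemma}

\begin{proof}
Let $w_{i,k}$ be the supremum of $|f(x)-f(y)|$ over all $x,y$ that differ only
in the $i$-th coordinate and have $x^i,y^i\in\bar I_k$. Let $s\le t$ and
$z=(z^2,\dots,z^d)$. In each variable $j\ge2$, the value at $z^j$ is the value
at $1$ minus the difference over $[z^j,1]$. Hence
\[
  f(t,z)-f(s,z)=\sum_{u\ni1}(-1)^{|u|-1}
  \Delta_u\Big(f;\,[s,t]\times\prod_{j\in u\setminus\{1\}}[z^j,1]\Big).
\]
Choose one triple $(s,t,z)$ with $s,t\in\bar I_k$ for each $k$. For fixed $u$,
the $m$ resulting boxes have disjoint interiors. It follows that
$\sum_kw_{1,k}\le V_{HK}(f)$, and the same holds in every other direction.
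Changing one coordinate at a time gives $\osc_Qf\le\sum_iw_{i,k_i}$ for
$Q=\prod_iI_{k_i}$. Averaging over $Q$ proves the claim.
\end{proof}

\begin{corollary}\label{cor:HK}
Theorem \ref{thm:main} holds under the weaker assumption $V_{HK}(\map)<\infty$.
Suppose moreover that $\map^*$ has Lipschitz constant $\Lambda$ for the maximum
norm on $Y$, and put $A=d\,V_{HK}(\map)+\Lambda$. Then, for every $\delta>0$ and
whatever the architecture,
\begin{equation}\label{eq:explicit}
  |\er_G-\er_T|\le3A\,(2+A/\delta)^{d-1}D_N^*+2\delta .
\end{equation}
\end{corollary}

\begin{proof}
Let $f=|\map-\map^*|$. By the triangle inequality and Lemma \ref{lem:HK},
\[
  \omega_m(f)\le d\,V_{HK}(\map)/m+\omega_m(\map^*).
\]
So $\omega_1(f)$ is bounded and $\omega_m(f)\to0$, both uniformly in
$\theta^*\in\Theta_0$. The first claim follows from Lemma \ref{lem:count}.

In the Lipschitz case, $\omega_m(f)\le A/m$ for all $m$. We return to
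\eqref{eq:lower} and sum by parts along each row $Q_1,\dots,Q_m$ of cubes in the
first direction. With $J_k=Q_1\cup\dots\cup Q_k$,
\[
  \sum_{k=1}^ma_{Q_k}R_N(Q_k)
  =a_{Q_m}R_N(J_m)+\sum_{k=1}^{m-1}(a_{Q_k}-a_{Q_{k+1}})R_N(J_k).
\]
Here $|R_N(J_k)|\le2^{d-1}D_N^*$ by \eqref{eq:box}. Also
$|a_{Q_k}-a_{Q_{k+1}}|\le\osc_{Q_k}f+\osc_{Q_{k+1}}f$, since the closures of the
two cubes meet. Adding the $m^{d-1}$ rows, we obtain
\[
  \Big|\sum_Qa_QR_N(Q)\Big|
  \le2^{d-1}D_N^*\big(m^{d-1}\omega_1(f)+2m^d\omega_m(f)\big)
  \le3A(2m)^{d-1}D_N^* .
\]
The same argument applies to $-f$, so
$|\er_G-\er_T|\le A/m+3A(2m)^{d-1}D_N^*$. The choice
$m=\lfloor A/(2\delta)\rfloor+1$ gives \eqref{eq:explicit}.
\end{proof}

\begin{remark}[Comparison with the original constant]
The factor $\delta^{1-d}$ in \eqref{eq:explicit} is also the size of the $d$-th
derivative of the usual mollified absolute value $\rho_\delta$, which enters the
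constant of \cite{MR}.

No uniformity is lost either. Consider any family of networks, possibly of
growing size, for which the proof in \cite{MR} gives a common constant at each
tolerance $\varepsilon>0$. That is,
$V_{HK}(\rho_\varepsilon(\map-\map^*))\le V_\varepsilon$ throughout the family,
where $|\rho_\varepsilon(t)-|t||\le\varepsilon$ for all $t$. Lemma \ref{lem:HK}
gives $\omega_m(|\map-\map^*|)\le2\varepsilon+dV_\varepsilon/m$. With
$\varepsilon=\delta/2$ and $m\ge dV_\varepsilon/\delta$, Lemma \ref{lem:count}
then yields \eqref{eq:main} with one constant for the whole family.
\end{remark}

\section{Conclusion}

The generalization estimate of \cite{MR} follows from two elementary facts: the
error $|\map-\map^*|$ is uniformly continuous, and low-discrepancy points give
each cube of a fixed grid nearly its share of the training set. The same
counting argument handles all continuous activation functions and all maps of
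bounded Hardy--Krause variation.

Like the original estimate, ours does not bound the training error, and it
requires some control of the trained network (Remark \ref{rem:dep}). It also
does not account for the advantage of smooth activation functions that was
observed numerically in \cite{MR}. Explaining that advantage calls for bounds
without the additive tolerance, such as those studied in \cite{LMRS,KKNS}.

\end{document}
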